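# Pure Differential Privacy under Coordinate-wise Disparity: Dependent Noise Beats Laplace by a Sharp Factor of Six in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a query whose coordinates have sensitivities $\lambda_1,\dots,\lambda_K$, Muthukrishnan and Kalyani showed that optimally scaled independent Laplace noise gives $\epsilon$-differential privacy with mean squared error $2S^3/\epsilon^2$, where $S=\sum_i\lambda_i^{2/3}$. We optimize over all mechanisms calibrated to these sensitivities. We give an explicit dependent noise with error at most $S(S+\Delta^{2/3})(S+2\Delta^{2/3})/(3\epsilon^2)$, where $\Delta=\max_i\lambda_i$. This improves on Laplace noise for every $K\ge2$, by a factor that tends to six when no coordinate dominates. We prove that in high dimensions no mechanism does better, either in the leading constant or, under a mild condition, in the second-order term. For the $\ell_p^p$-error, the sharp factor is $\Gamma(p+2)$. As $\epsilon\to0$ in any fixed dimension, our mean squared error is within a factor $1.65$ of the optimum, and is exactly optimal for equal sensitivities.

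**Index Terms:** Differential privacy, Sensitivity profile, Dependent noise, Laplace mechanism, Lower bounds.

## I. Introduction

Differential privacy (DP) limits what a released statistic can reveal about any one record [1]. A vector statistic is usually privatized by adding noise, and its coordinates often differ widely in how far a single record can move them. Muthukrishnan and Kalyani [2] call the vector of these coordinate-wise sensitivities the *sensitivity profile*. They find the best scales for independent but non-identically distributed (i.n.i.d.) Laplace noise.

Their theorem optimizes within one family of distributions. In this article, we remove that restriction and ask for the least error that pure DP permits for a given profile.

### A. Prior works

Unequal Gaussian scales are derived in [2] and used for mean estimation in [3]. Zhang, Ould Haye and Zhao [4] optimize the shape of independent generalized Gaussian noise for a given profile under approximate DP.

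For pure DP, the standard dependent noise is the K-norm mechanism of Hardt and Talwar [5]. Awan and Slavković [6] show that the best norm has the convex hull of the sensitivity set as its unit ball, which here is a box. For equal sensitivities, this is the $\ell_\infty$ mechanism of Steinke and Ullman [7]. Recursive variants are optimal for linear queries up to polylogarithmic factors [5], [8]. The packing arguments behind these results do not give sharp constants.

Exact optima are known in other settings. The staircase mechanism is optimal for scalar queries [9]. Kulesza, Suresh and Wang [10] extend this to all dimensions when sensitivity and error are measured in the same norm. Koufogiannis, Han and Pappas [11] use duality to show that Laplace noise is optimal under $\ell_1$-Lipschitz privacy. None of these covers a box of sensitivities with Euclidean error. To our knowledge, the sharp constant for that problem was unknown even for the cube.

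### B. Motivations

The existing mechanisms save error in two different ways. The i.n.i.d. Laplace mechanism divides the budget well among the coordinates, but each coordinate carries its own exponential tail. The K-norm mechanism lets all coordinates share one tail, but it forces their widths to be proportional to $\lambda_i$ rather than $\lambda_i^{1/3}$.

We obtain both savings by separating the shape of a typical level set of the density from the rate at which the level sets grow. Privacy constrains only the rate.

### C. Outline of our results

Let $w_i=\lambda_i^{2/3}/S$, and put
$$\omega=\max_i w_i,\qquad m=\sum_i w_i^2,\qquad \kappa=\frac1m\sum_i w_i^3. \tag{1}$$
These satisfy $\omega^2\le m\le\kappa\le\omega$. Measure the mean squared error (MSE) in units of $S^3/(3\epsilon^2)$, so that the mechanism of [2] has error $6$.

(i) We construct a mechanism with error at most $(1+\omega)(1+2\omega)$ (Theorem 4).

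(ii) Every mechanism has error at least $1-\frac94\epsilon m$. We also find the leading constant for every $\ell_p^p$-error (Theorem 6).

(iii) Every mechanism has error at least $(1+m)(1+2m)\,\epsilon^2/(e^\epsilon-1)^2$ (Theorem 7).

(iv) If $\epsilon$ is bounded and $\omega^2/m\to0$, the optimal error is $1+3\kappa+o(\omega)$, and our mechanism attains it (Theorem 9).

(v) Independent noise of any shape loses the factor of six, and the K-norm and staircase mechanisms can lose an unbounded factor (Corollary 10).

### D. Basic notations

Vectors are in bold, sums and products run over $1,\dots,K$, and $[a]_+=\max(a,0)$ is applied entrywise to vectors. Logarithms are natural and $\Gamma$ is the gamma function. We assume $\epsilon>0$ and $\lambda_i>0$ for all $i$, since a coordinate of zero sensitivity needs no noise.

### E. Organization of the paper

Section II states the problem, Section III presents the mechanism, and Section IV gives the lower bounds. Section V compares mechanisms and discusses limitations, and Section VI concludes. The longer proofs are in the appendices.

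## II. Background and i.n.i.d. noise mechanisms

The sensitivity profile of a query $f$ has entries $\lambda_i=\sup|f_i(\mathcal D)-f_i(\mathcal D')|$, the supremum being over neighbouring datasets. Let $\mathcal B=\prod_i[-\lambda_i,\lambda_i]$.

**Definition 1.** A randomized map $\mathcal M:\mathbb R^K\to\mathbb R^K$ is *$\epsilon$-DP for the profile* $\boldsymbol\lambda$ if
$$\mathbb P\{\mathcal M(\mathbf r)\in\mathcal E\}\le e^\epsilon\,\mathbb P\{\mathcal M(\mathbf r+\mathbf d)\in\mathcal E\}$$
for all $\mathbf r\in\mathbb R^K$, $\mathbf d\in\mathcal B$ and measurable $\mathcal E$. For $p\ge1$, the optimal error over such maps is
$$\mathrm{OPT}_p=\inf_{\mathcal M}\ \sup_{\mathbf r}\ \mathbb E\|\mathcal M(\mathbf r)-\mathbf r\|_p^p .$$

These are the maps that privatize every query with profile at most $\boldsymbol\lambda$. They need not be additive or unbiased.

For the $\ell_p^p$-error, set
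$$S=\sum_i\lambda_i^{p/(p+1)},\qquad w_i=\frac{\lambda_i^{p/(p+1)}}{S},\qquad \beta_i=\frac{\lambda_i}{\epsilon w_i},$$
and define $\omega,m,\kappa$ by (1). We take $p=2$ unless $p$ is mentioned. The result that we improve is the following.

**Lemma 1** ([2, Theorem 5 and its proof]). *Among i.n.i.d. Laplace mechanisms that are $\epsilon$-DP for $\boldsymbol\lambda$, the scales $\beta_i$ minimize the $\ell_p^p$-error. The minimum is $\Gamma(p+1)S^{p+1}/\epsilon^p$.*

We measure the $i$-th noise coordinate in units of $\beta_i$. Call a continuous probability density $g$ on $\mathbb R^K$ *admissible* if
$$g(\mathbf u+\mathbf d)\ge e^{-\epsilon}g(\mathbf u)\quad\text{whenever }|d_i|\le\epsilon w_i\text{ for all }i. \tag{2}$$

**Lemma 2.** *With $\mathbf U\sim g$ and the infimum taken over admissible $g$,*
$$\mathrm{OPT}_p=\frac{S^{p+1}}{\epsilon^p}\,\inf_g\ \mathbb E\sum_i w_i|U_i|^p .$$

*Proof.* This is the usual averaging reduction to additive noise. See Appendix A. ∎

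## III. Dependent noise for differential privacy

### A. The offset-box mechanism

**Definition 2.** The *offset-box mechanism* with parameter $t>0$ adds noise $\mathbf T$ with density proportional to
$$\exp\Big(-\epsilon\max_i\frac{|x_i|-t\beta_i}{\lambda_i}\Big). \tag{3}$$

A shift in $\mathcal B$ changes the exponent by at most $\epsilon$, so the mechanism is $\epsilon$-DP for every $t$. Setting $t=0$ would give the K-norm mechanism.

As in [5], [7], the density is a mixture of uniform distributions on its level sets. Let $V_1,\dots,V_K$ be independent and uniform on $[-1,1]$. Independently, let $\xi$ have density proportional to
$$e^{-x}\prod_i(t+w_ix),\qquad x>-t/\omega. \tag{4}$$
Then
$$T_i=\beta_i(t+w_i\xi)V_i \tag{5}$$
has density (3). Indeed, the product in (4) cancels the volume of the box. What remains is the integral of $e^{-x}$ over $x\ge\epsilon\max_i(|x_i|-t\beta_i)/\lambda_i$.

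### B. Choice of the offset

**Lemma 3.** *There is a $t>0$ with $\mathbb E\xi=0$. For any such $t$,*
$$1\le t\le1+\omega,\qquad \mathbb E\xi^2\le\frac tm,\qquad |t-1-\kappa|\le\frac{2\omega^2}{\sqrt m}.$$

*Proof.* See Appendix A. ∎

From now on, $t$ is chosen as in Lemma 3.

**Theorem 4.** *For all $K$, $\boldsymbol\lambda$ and $\epsilon$, the offset-box mechanism is $\epsilon$-DP and*
$$\mathbb E\|\mathbf T\|_2^2\le\frac{S^3}{3\epsilon^2}\,t(t+\kappa)\le\frac{S^3}{3\epsilon^2}(1+\omega)(1+2\omega). \tag{6}$$
*For $K\ge2$, this is strictly less than $2S^3/\epsilon^2$. For general $p\ge1$, there is a constant $C_p$ depending only on $p$ such that*
$$\mathbb E\|\mathbf T\|_p^p\le\frac{S^{p+1}}{(p+1)\epsilon^p}(1+C_p\,\omega).$$

*Proof.* Since $\beta_i^p=w_iS^{p+1}/\epsilon^p$, equation (5) gives
$$\mathbb E\|\mathbf T\|_p^p=\frac{S^{p+1}}{(p+1)\epsilon^p}\sum_iw_i\,\mathbb E(t+w_i\xi)^p .$$
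Let $v=\mathbb E\xi^2$. For $p=2$, the sum equals $t^2+\kappa mv$, and Lemma 3 gives (6). If $K\ge2$, then $\omega<1$.

For general $p$, $t\in[1,2]$ and $x\ge-t$, we have
$$(t+x)^p\le t^p+pt^{p-1}x+O_p\big(x^2+|x|^{p+1}\big).$$
The density (4) is log-concave, so $\mathbb E|\xi|^{p+1}=O_p(v^{(p+1)/2})$ by Borell's moment comparison [12, Appendix III]. Since $w_i^2v\le2$, the sum is at most $t^p+O_p(v\sum_iw_i^3)=1+O_p(\omega)$. ∎

**Remark 1.** The variable $\xi+t/\omega$ has density proportional to $e^{-x}\prod_i(x+t/w_i-t/\omega)$ on $x>0$. The polynomial has non-negative coefficients and no constant term. This law is therefore a mixture of unit-scale Gamma distributions with shapes $2,\dots,K+1$, whose weights and mean take $O(K^2)$ arithmetic operations to compute. Bisection on $[1,1+\omega]$ finds $t$, after which each sample takes $O(K)$ operations. An inexact $t$ does not affect privacy.

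## IV. Analysis and optimality

### A. The leading constant

Our first tool is a change of variables, in the spirit of Gromov's transport proof of the isoperimetric inequality [12, Appendix I].

**Lemma 5.** *Let $\mathbf U$ have an admissible density and let $n$ be a positive integer. Let $\Phi$ be a $C^1$ diffeomorphism of $\mathbb R^K$ with $|\Phi_i(\mathbf u)-u_i|\le n\epsilon w_i$ for all $i$ and $\mathbf u$, and put $J=|\det D\Phi|$. Then, for every measurable $\psi\ge0$,*
$$\mathbb E\,\psi(\mathbf U)\ge e^{-n\epsilon}\,\mathbb E\big[\psi(\Phi(\mathbf U))J(\mathbf U)\big].$$

*Proof.* Write $\int\psi g=\int(\psi\circ\Phi)(g\circ\Phi)J$ and apply (2) $n$ times. ∎

**Theorem 6.** *For all $p\ge1$, $K$, $\boldsymbol\lambda$ and $\epsilon$,*
$$\mathrm{OPT}_p\ge\frac{S^{p+1}}{(p+1)\epsilon^p}\Big(1-\frac{(p+1)^2}{2p}\,\epsilon m\Big).$$
*Hence, for fixed $p$, if $\omega\to0$ and $\epsilon m\to0$, the offset-box mechanism is asymptotically optimal, and the ratio of the Laplace error to $\mathrm{OPT}_p$ tends to $\Gamma(p+2)$.*

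*Proof.* Let $\theta=(p+1)\epsilon/p$ and $\Phi_i(\mathbf u)=u_i+\theta w_i\int_0^{u_i}[1-|x|^p]_+\,dx$. This moves coordinate $i$ by at most $\epsilon w_i$. Apply Lemma 5 with $\psi=1$, then Jensen's inequality and $\log(1+x)\ge x-x^2/2$ for $x\ge0$:
$$\epsilon\ge\mathbb E\sum_i\log\big(1+\theta w_i[1-|U_i|^p]_+\big)\ge\theta\Big(1-\mathbb E\sum_iw_i|U_i|^p\Big)-\frac{\theta^2m}2 .$$
Thus $\mathbb E\sum_iw_i|U_i|^p\ge\frac1{p+1}-\frac{\theta m}2$, and Lemma 2 gives the bound. The last assertion follows from Lemma 1 and Theorem 4. ∎

### B. Guarantees in every dimension

The next bound shows that a correction like the one in (6) is unavoidable.

**Theorem 7.** *For all $K$, $\boldsymbol\lambda$ and $\epsilon$,*
$$\mathrm{OPT}_2\ge\frac{S^3}{3(e^\epsilon-1)^2}\,(1+m)(1+2m).$$

*Proof.* Let $g$ be admissible with finite second moments. Put $L_s=\{g>s\}$ for $s>0$ and $Q=\prod_i[-\epsilon w_i,\epsilon w_i]$. By (2),
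$$L_s+Q\subseteq L_{se^{-\epsilon}}. \tag{7}$$
The sets $L_s$ are open and have finite volume, so (7) implies that they are bounded.

Apply Steiner symmetrization in each coordinate direction in turn. That is, replace every section in that direction by the centred open interval of the same length. This preserves volume and does not increase $\int_{L_s}\sum_iw_iu_i^2$. It preserves (7), because $|E+[-a,a]|\ge|E|+2a$ for non-empty open $E\subset\mathbb R$. It also preserves inclusions between parallel sections, so at the end every axis-parallel section is a centred interval.

Let $(\mathbf X,\Sigma)$ be uniform on $\{(\mathbf x,s):\mathbf x\ge0,\ \mathbf x\in L_s\}$, using the symmetrized sets. Then $\mathbf X$ has density $g_*(\mathbf x)=2^K\int_0^\infty\mathbf 1\{\mathbf x\in L_s\}\,ds$ on the positive orthant, and (7) gives
$$e^\epsilon g_*(\mathbf x)\ge g_*([\mathbf x-\epsilon\mathbf w]_+). \tag{8}$$

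Let $A_j$ be the half-length of the section of $L_\Sigma$ through $\mathbf X$ in direction $j$. Given $\Sigma$ and the other coordinates, $X_j$ is uniform on $[0,A_j]$. Therefore
$$\mathbb E\sum_iw_iU_i^2\ge\tfrac13\,\mathbb E\sum_iw_iA_i^2 .$$
Moreover, if $\phi\ge0$ does not depend on $x_j$, then $\mathbb E[\phi(\mathbf X)/A_j]$ is the integral of $\phi g_*$ over the face $x_j=0$.

Fix $i$ and $q\in\{1,2\}$, and multiply (8) by $x_i^q$. Integrate the left side over the orthant. Integrate the right side only over $\{\mathbf x\ge\epsilon\mathbf w\}$ and, for each $j\ne i$, the region where $x_j$ alone lies below its threshold $\epsilon w_j$. These regions are disjoint, so
$$e^\epsilon\,\mathbb EX_i^q\ge\mathbb E(X_i+\epsilon w_i)^q+\epsilon\sum_{j\ne i}w_j\,\mathbb E[X_i^q/A_j].$$

For $j\neq i$, the quantity $1/A_j$ is non-decreasing in $X_i$. Chebyshev's association inequality, applied given $\Sigma$ and the coordinates other than $X_i$, yields
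$$\mathbb E[X_i^q/A_j]\ge\frac{\mathbb E[A_i^q/A_j]}{q+1}.$$
Now use $(X_i+\epsilon w_i)^q\ge X_i^q+q\epsilon w_iX_i^{q-1}$, together with $(q+1)\mathbb EX_i^q=\mathbb EA_i^q$ and $q\,\mathbb EX_i^{q-1}=\mathbb EA_i^{q-1}$. With $\alpha=(e^\epsilon-1)/\epsilon$ and $H=\sum_jw_j/A_j$, we obtain
$$\alpha\,\mathbb EA_i^q\ge q\,w_i\,\mathbb EA_i^{q-1}+\mathbb E[A_i^qH]. \tag{9}$$

Write $\langle a\rangle=\sum_iw_ia_i$. By Cauchy–Schwarz,
$$\langle A^2\rangle H\ge\langle A\rangle^2H\ge\langle A\rangle,\qquad \langle(1+2w)A\rangle H\ge\langle\sqrt{1+2w}\rangle^2 .$$
Sum (9) with weights $w_i$ for $q=2$, and with weights $w_i(1+2w_i)$ for $q=1$. This gives
$$\alpha^2\,\mathbb E\langle A^2\rangle\ge\alpha\,\mathbb E\langle(1+2w)A\rangle\ge m+2\kappa m+\langle\sqrt{1+2w}\rangle^2 .$$
The function $\sqrt{1+2x}$ is $1$-Lipschitz on $x\ge0$. The variance of $\sqrt{1+2w}$ under $\langle\cdot\rangle$ is thus at most that of $w$, which is $\kappa m-m^2$. Hence the last term is at least $1+2m-\kappa m+m^2$, and
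$$\alpha^2\,\mathbb E\langle A^2\rangle\ge1+3m+\kappa m+m^2\ge(1+m)(1+2m).$$
Lemma 2 completes the proof. ∎

**Corollary 8.** *For every profile, the MSE of the offset-box mechanism is at most $1.65\big(\frac{e^\epsilon-1}\epsilon\big)^2\,\mathrm{OPT}_2$. If all $\lambda_i=\Delta$, then for every $K$,*
$$\lim_{\epsilon\to0}\epsilon^2\,\mathrm{OPT}_2=\tfrac13K(K+1)(K+2)\Delta^2 .$$

*Proof.* Since $m\ge\omega^2$,
$$\frac{(1+\omega)(1+2\omega)}{(1+m)(1+2m)}\le\frac{1+\omega}{1+\omega^2}\cdot\frac{1+2\omega}{1+2\omega^2}\le\frac{1+\sqrt2}2\cdot\frac{1+\sqrt3}2<1.65 .$$
For equal sensitivities, $m=\omega=1/K$, so Theorems 4 and 7 agree in the limit. ∎

For equal sensitivities, (3) is the mechanism of [7]. Our contribution in that case is the proof of its optimality.

### C. The second-order term

The two preceding bounds have first corrections $3\omega$ and $3m$. The true correction lies between them and does not depend on $\epsilon$.

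**Theorem 9.** *Consider any sequence of problems in which $\epsilon$ is bounded and $m/\omega^2=\sum_i(\lambda_i/\Delta)^{4/3}\to\infty$. Then*
$$\mathrm{OPT}_2=\frac{S^3}{3\epsilon^2}\big(1+3\kappa+o(\omega)\big)=\frac1{3\epsilon^2}\left(\sum_i\lambda_i^{2/3}+\frac{\sum_i\lambda_i^2}{\sum_i\lambda_i^{4/3}}+o(\Delta^{2/3})\right)^{3}.$$
*The MSE of the offset-box mechanism has the same expansion.*

*Proof.* Lemma 3 gives $t=1+\kappa+o(\omega)$, so the upper bound follows from (6). The lower bound is proved in Appendix B. ∎

Suppose that $K\to\infty$ and the disparity measure $\nu=\|\boldsymbol\lambda\|_1/(K\Delta)$ of [2] stays bounded away from zero. Then $1/K\le m\le\kappa\le\omega\le1/(K\nu)$, and Theorem 9 determines the optimum up to a factor $1+o(1/K)$. For example, $\lambda_i\propto i$ gives the normalized optimum $1+\frac{35}{9K}+o(1/K)$.

**Remark 2.** The hypothesis cannot be weakened to $\omega\to0$. Take one weight $\omega\to0$ and $K-1$ equal weights, with $K\omega^2\to\infty$, so that $\kappa\sim\omega$. Use Laplace noise on the first coordinate and (3) on the rest, and split the budget optimally. The normalized error is $1+3(6^{1/3}-1)\omega+o(\omega)$, and $3(6^{1/3}-1)<3$.

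## V. Comparisons and discussions

### A. Comparison with independent, K-norm and staircase noise

**Corollary 10.** *Let the additive noise $\mathbf T$ be $\epsilon$-DP for $\boldsymbol\lambda$.*

*(a) If its coordinates are independent, then $\mathbb E\|\mathbf T\|_2^2\ge e^{-2\epsilon\omega}\cdot2S^3/\epsilon^2$.*

*(b) If its density depends only on $\max_i|x_i|/\lambda_i$, then $\mathbb E\|\mathbf T\|_2^2\ge\big(1-\frac{9\epsilon}{4K}\big)K^2\|\boldsymbol\lambda\|_2^2/(3\epsilon^2)$.*

*Proof.* (a) Let $\epsilon_i>0$ be the least privacy parameter of $T_i$ for sensitivity $\lambda_i$. Testing on product events gives $\sum_i\epsilon_i\le\epsilon$. Theorem 7 with $K=1$, together with $e^x-1\le xe^x$, gives $\mathbb ET_i^2\ge2\lambda_i^2e^{-2\epsilon_i}/\epsilon_i^2$. By Jensen's inequality,
$$\frac{\mathbb E\|\mathbf T\|_2^2}{2S^3}\ge\sum_iw_i\Big(\frac{w_ie^{-\epsilon_i}}{\epsilon_i}\Big)^2\ge\exp\Big(-2\sum_iw_i\log\frac{\epsilon_i}{w_i}-2\sum_iw_i\epsilon_i\Big)\ge\frac{e^{-2\epsilon\omega}}{\epsilon^2}.$$

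(b) The vector $(T_i/\lambda_i)_i$ is exchangeable and is $\epsilon$-DP for the all-ones profile. Apply Theorem 6 to it. ∎

Part (b) covers the K-norm and staircase mechanisms of the box. For fixed $\epsilon$ and $K\to\infty$, they lose a factor of at least $125/81$ when $\lambda_i\propto i$, and at least $343/135$ when $\lambda_i\propto i^2$. When $\lambda_i\propto e^i$, they lose a factor of order $K^2$.

Table I evaluates the closed-form expressions for the profiles studied in [2]. The K-norm mechanism has MSE $(K+1)(K+2)\|\boldsymbol\lambda\|_2^2/(3\epsilon^2)$.

**Table I.** MSE in units of $S^3/(3\epsilon^2)$ for $K=20$.

| Profile | i.n.i.d. Laplace | K-norm | Offset box (Theorem 4) | Any mechanism, $\epsilon\to0$ (Theorem 7) |
|---|---|---|---|---|
| Uniform | 6 | 1.155 | 1.155 | ≥ 1.155 |
| $\lambda_i\propto i$ | 6 | 1.70 | ≤ 1.26 | ≥ 1.18 |
| $\lambda_i\propto i^2$ | 6 | 2.79 | ≤ 1.36 | ≥ 1.22 |
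| $\lambda_i\propto e^i$ | 6 | 61.6 | ≤ 2.94 | ≥ 2.17 |

### B. Discussions

When the coordinates fall into large blocks of nearly equal sensitivity, the leading constant can also be approached by composing one $\ell_\infty$ mechanism per block. Each block then pays its own second-order correction, whereas (3) pays one in total.

The upper bounds apply to every query with the given profile. The lower bounds concern mechanisms that know only the profile, and they are worst-case over the true response. A query with a smaller sensitivity set or a known bounded range may admit less error. We have not determined the exact optimum for a non-uniform profile in fixed dimension, nor the leading constant when $\epsilon m$ is not small.

## VI. Conclusions and future directions

Offsetting the faces of the K-norm box in proportion to the optimal Laplace scales reduces the Laplace MSE by a factor that tends to six, with the same privacy guarantee. In high dimensions this is optimal, including the second-order term under the condition of Theorem 9. It remains to close the gap in Corollary 8 for profiles dominated by a few coordinates, and to find sharp constants when the budget grows in proportion to the dimension.

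## Appendix A. Deferred proofs

*Proof of Lemma 2.* An admissible $g$ defines the $\epsilon$-DP additive noise $T_i=\beta_iU_i$, and $\beta_i^p=w_iS^{p+1}/\epsilon^p$. This proves "$\le$".

Conversely, let $\mathcal M$ have worst-case error $E<\infty$. Let $\mathbf R$ be uniform on $[-L,L]^K$, and let $\mu_L$ be the law of $\mathcal M(\mathbf R)-\mathbf R$. For $\mathbf d\in\mathcal B$, the total variation distance between $\mathbf R$ and $\mathbf R+\mathbf d$ tends to zero as $L\to\infty$. Hence, for bounded continuous $\phi\ge0$,
$$\int\phi\,d\mu_L\le e^\epsilon\,\mathbb E\,\phi\big(\mathcal M(\mathbf R+\mathbf d)-\mathbf R\big)=e^\epsilon\int\phi(\mathbf x+\mathbf d)\,d\mu_L(\mathbf x)+o(1).$$
Each $\mu_L$ has $p$-th moment at most $E$, so a subsequence converges weakly to some $\mu$. This limit obeys the same moment bound, and the same inequality without the $o(1)$.

Taking $\phi$ to be a translate of a Gaussian density shows that the convolution of $\mu$ with that Gaussian satisfies the privacy inequality pointwise. Dividing coordinate $i$ by $\beta_i$ gives an admissible density. Letting the Gaussian variance tend to zero proves "$\ge$". ∎

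*Proof of Lemma 3.* By the Gamma-mixture representation in Remark 1, $\mathbb E\xi+t/\omega$ is continuous in $t$ and lies in $[2,K+1]$. Thus $\mathbb E\xi$ vanishes for some $t>0$.

Fix such a $t$, and put $v=\mathbb E\xi^2$, $R_i=t+w_i\xi>0$ and $G=\sum_iw_i^2/R_i$. We use the identity
$$\frac1{R_i}=\frac1t-\frac{w_i\xi}{tR_i}. \tag{10}$$
By (10), minus the logarithmic derivative of (4) is $1-\sum_iw_i/R_i=(t-1+\xi G)/t$. The density vanishes at $-t/\omega$. Integration by parts therefore gives the Stein identity
$$\mathbb E\big[\phi(\xi)(t-1+\xi G)\big]=t\,\mathbb E\,\phi'(\xi)$$
for every polynomial $\phi$.

With $\phi(x)=x$, we get $\mathbb E[\xi^2G]=t$. The non-negative numbers $\delta_i=\mathbb E[w_i^2\xi^2/R_i]/t$ thus sum to one. With $\phi=1$ and (10), we get
$$t-1=-\mathbb E[\xi G]=\sum_iw_i\delta_i\in[0,\omega].$$

Jensen's inequality with weights $w_i^2/m$ gives $(t+\kappa\xi)G\ge m$. With $\phi(x)=x(t+\kappa x)$, we get
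$$t^2\ge(t-1)\kappa v+mv\ge tmv,$$
which is the second claim.

With $\phi(x)=x^3$ and $\xi^3\ge-(t/\omega)\xi^2$, we get $\mathbb E[\xi^4G]=3tv-(t-1)\mathbb E\xi^3\le4tv$. By (10) and Cauchy–Schwarz,
$$\sum_i\Big|\delta_i-\frac{w_i^2v}{t^2}\Big|\le\frac\omega{t^2}\,\mathbb E\big[|\xi|^3G\big]\le\frac{2\omega\sqrt v}t\le\frac{2\omega}{\sqrt m}.$$
Since $\sum_i(w_i-\kappa)w_i^2=0$, we have $t-1-\kappa=\sum_i(w_i-\kappa)(\delta_i-w_i^2v/t^2)$. The third claim follows from $|w_i-\kappa|\le\omega$. ∎

## Appendix B. The lower bound in Theorem 9

The proof of Theorem 6 uses a map fitted to the fixed box $[-1,1]^K$. Here we estimate the size of the box from the point $\mathbf u$ itself and adapt the map to that estimate.

Put $c(\mathbf u)=\sum_iw_iu_i^2$, $\rho_i=w_i/\omega$ and $k=\kappa/\omega$. The hypothesis implies $m\le\omega\to0$. By passing to subsequences, we may assume that $k$ converges. If $k\to0$, then $m\le\kappa=o(\omega)$ and Theorem 6 suffices. So assume that $k$ is bounded away from zero.

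By Lemma 2 and Theorem 4, it is enough to consider admissible densities with $\mathbb Ec(\mathbf U)\le\frac13+O(\omega)$. For these, we must show that
$$\mathbb Ec(\mathbf U)\ge\tfrac13+\kappa-o(\omega).$$

Fix $\eta\in(0,\frac1{10})$. Implied constants may depend on $\eta$, on the fixed functions chosen below, and on the bounds for $\epsilon$ and $k$. We write $o_*$ for a function of $\mathbf u$ that is uniformly bounded along the sequence and tends to zero in probability at $\mathbf u=\mathbf U$. In particular, $\mathbb E\,o_*\to0$.

**Step 1: a one-sided estimate.** Let $q_i:\mathbb R\to[0,3]$ be continuous and even, with $\int_0^\infty q_i\le b$ for some $b\in[\frac12,1]$. Far enough along the sequence, there is an integer $n$ with $n\epsilon\sqrt m\in[1,2]$. Put $\theta=n\epsilon/b$. Lemma 5, with $\psi=1$ and $\Phi_i=u_i+\theta w_i\int_0^{u_i}q_i$, gives
$$\mathbb E\exp\Big(\theta\Big(\sum_iw_iq_i(U_i)-b\Big)\Big)\le e^{9\theta^2m/2}=O(1).$$
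Since $[x]_+\le e^{\theta x}/\theta$, it follows that $\mathbb E[\sum_iw_iq_i(U_i)-b]_+=O(\sqrt m)$.

Now suppose that two such families, a function $W$ and a number $r$ satisfy
$$\sum_iw_iq_i^\pm(u_i)-b^\pm\ge\tfrac13-c(\mathbf u)\pm W(\mathbf u)-r\quad\text{for all }\mathbf u.$$
Take the maximum over the two signs and then expectations. Since $\omega\le\sqrt m$, we get
$$\mathbb E|W(\mathbf U)|\le r+O(\sqrt m). \tag{11}$$

**Step 2: a law of large numbers.** Fix a bounded, continuous, even function $\chi$, and put $\bar\chi=\int_0^1\chi$. Let $|s_i|\le1$, let $\zeta>0$ be small, and define
$$\ell_i^\pm(x)=1-x^2\pm\zeta s_i(\chi(x)-\bar\chi).$$
On $x\ge0$, the functions $[\ell_i^\pm]_+$ and $\ell_i^\pm\mathbf 1\{x\le1\}$ differ only where $|x-1|=O(\zeta|s_i|)$, and there by $O(\zeta|s_i|)$. Hence $\int_0^\infty[\ell_i^\pm]_+\le\frac23(1+C\zeta^2s_i^2)$ for a constant $C$.

Apply (11) with $q_i^\pm=[\ell_i^\pm]_+/(1+C\zeta^2s_i^2)\ge\ell_i^\pm-O(\zeta^2s_i^2)$ and $b^\pm=\frac23$. This gives
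$$\mathbb E\Big|\sum_iw_is_i(\chi(U_i)-\bar\chi)\Big|=O\Big(\zeta\sum_iw_i|s_i|+\frac{\sqrt m}\zeta\Big).$$
Take $s_i=1$, or $s_i=\gamma_i\rho_i$ with $|\gamma_i|\le1$. Pass to the limit along the sequence, using $\omega\sqrt m=o(m)$, and then let $\zeta\to0$. For all bounded deterministic coefficients $\gamma_i$, we obtain
$$\sum_iw_i\chi(u_i)=\bar\chi+o_*,\qquad\sum_i\gamma_iw_i^2\chi(u_i)=\bar\chi\sum_i\gamma_iw_i^2+m\,o_*. \tag{12}$$

**Step 3: estimating the size of the box.** Fix two smooth even functions:

- $\varphi$, supported in $[-1+\eta,1-\eta]$, with $0\le\varphi\le1/(1-2\eta)$ and $\int_0^1\varphi=1$;
- $\tau$, equal to $x^2$ on $[-2,2]$, between $4$ and $x^2$ elsewhere, and constant for $|x|\ge3$.

Put $\tilde c(\mathbf u)=\sum_iw_i\tau(u_i)\le c(\mathbf u)$. For a real parameter $z$, define
$$a_i=1+\rho_iz,\qquad b=\tfrac23+kz,\qquad q_i(x,z)=[a_i^2-x^2]_++\big(b-\tfrac23a_i^3\big)\varphi(x).$$
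Note that
$$b-\tfrac23a_i^3=-(2\rho_i-k)z-\big(2+\tfrac23\rho_iz\big)\rho_i^2z^2 .$$
Thus there is a $z_0\in(0,\eta]$, depending only on $\eta$, such that $0\le q_i\le3$ for $|z|\le z_0$. For these $z$, we also have $\int_0^\infty q_i\,dx=b$.

Put
$$N=(1+6\eta)\sum_iw_i\rho_i^2=(1+6\eta)\frac{km}\omega,\qquad Y(\mathbf u)=\frac1N\sum_iw_i(2\rho_i-k)\big(1-\varphi(u_i)\big).$$
We have $[a_i^2-x^2]_+\ge a_i^2-\tau(x)$ and $(2+\frac23\rho_iz)\varphi\le2+6\eta$. Expanding in $z$ therefore gives, for $|z|\le z_0$,
$$\sum_iw_iq_i(u_i,z)-b\ge\tfrac13-\tilde c(\mathbf u)+N\big(zY(\mathbf u)-z^2\big). \tag{13}$$
Taking $z=\pm\zeta$ and applying (11), we get $\mathbb E|Y|\le\zeta+O(\sqrt m/(\zeta N))$. Since $\sqrt m/N=O(\omega/\sqrt m)\to0$, it follows that $Y(\mathbf U)\to0$ in probability.

Fix a smooth $\pi:\mathbb R\to[-z_0,z_0]$ with compactly supported derivative, such that $\pi(y)$ always lies between $0$ and $y$, and $\pi(y)=y$ near $0$. From now on, let $z=z(\mathbf u)=\pi(Y(\mathbf u))$, so that $b$ is also a function of $\mathbf u$. The last term of (13) is then non-negative, $z=o_*$, and $\pi'(Y)=1+o_*$. Moreover,
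$$\partial_iz=O\Big(\frac{w_i}N\Big),\qquad\partial_i\partial_jz=O\Big(\frac{w_iw_j}{N^2}+\mathbf 1\{i=j\}\frac{w_i}N\Big),\qquad\frac mN=O(\omega). \tag{14}$$

**Step 4: the map and its Jacobian.** Define
$$F_i(x,z)=\int_0^xq_i(s,z)\,ds,\qquad h_i=F_i/b,\qquad\Phi_i(\mathbf u)=u_i+\epsilon w_i\,h_i(u_i,z(\mathbf u)).$$
Then $|h_i|\le1$, and $h_i$ is $C^1$ with bounded derivatives. By (14), $\Phi-\mathrm{id}$ has Lipschitz constant $O(\epsilon\omega)$ in the norm $\max_i|u_i|/w_i$. So $\Phi$ is eventually a $C^1$ diffeomorphism, and Lemma 5 applies with $n=1$.

The matrix $D\Phi$ is diagonal plus rank one. The matrix determinant lemma, Taylor's theorem and (14) give
$$\log J=\epsilon\sum_iw_i\big(\partial_xh_i+\partial_zh_i\,\partial_iz\big)-\frac{\epsilon^2}2\sum_iw_i^2(\partial_xh_i)^2+O(\epsilon\omega^2),$$
$$\log\frac{b\circ\Phi}b=\frac{\epsilon k}b\sum_iw_ih_i\,\partial_iz+O(\epsilon\omega^2).$$
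Put $y=\epsilon(\tilde c-\frac13)/b$. Add the two expansions, and use (13) together with $\partial_xh_i=q_i/b$ and $b\,\partial_zh_i+kh_i=\partial_zF_i$. We obtain
$$\log\frac{e^{-\epsilon}J\cdot(b\circ\Phi)}b\ge-y+\frac\epsilon b\sum_iw_i\,\partial_zF_i\,\partial_iz-\frac{\epsilon^2}2\sum_iw_i^2(\partial_xh_i)^2-O(\epsilon\omega^2). \tag{15}$$

We evaluate both sums by (12). Let $h(x)=\frac32\int_0^x[1-s^2]_+\,ds$. Uniformly in $x$ and $i$, we have $h_i=h+O(|z|)$ and $\partial_xh_i=h'+O(|z|)$. Since $\int_0^1(h')^2=\frac65$,
$$\frac{\epsilon^2}2\sum_iw_i^2(\partial_xh_i)^2=\tfrac35\epsilon^2m+\epsilon\omega\,o_*. \tag{16}$$

For the other sum, $\partial_iz=-\pi'(Y)\,w_i(2\rho_i-k)\varphi'(u_i)/N$. On the support of $\varphi$,
$$\partial_zF_i=2\rho_ix-(2\rho_i-k)P(x)+O(|z|),\qquad P(x)=\int_0^x\varphi .$$
The even functions $-x\varphi'$ and $-P\varphi'$ have integrals $1$ and $I=\int_0^1\varphi^2$ over $[0,1]$, and $1\le I\le1+\frac52\eta$. Hence
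$$\sum_iw_i\,\partial_zF_i\,\partial_iz=\Lambda+\omega\,o_*,\qquad\Lambda=\frac1N\sum_iw_i^2(2\rho_i-k)\big(k-(I-1)(2\rho_i-k)\big). \tag{17}$$
Here $|\Lambda|=O(\omega)$. From $\sum_iw_i^2\rho_i=km$, we get $\sum_iw_i^2(2\rho_i-k)=km$ and $\sum_iw_i^2(2\rho_i-k)^2\le4km$. Therefore
$$\Lambda\ge\frac{\kappa-10\eta\omega}{1+6\eta}\ge\kappa-16\eta\omega. \tag{18}$$

**Step 5: the test function.** We choose $\psi$ so as to cancel the loss (16). By (12), $\tilde c=\frac13+o_*$, so $y=\epsilon\,o_*$. Since $\int_0^1\tau'h=\frac45$, Taylor's theorem and (12) give
$$\tilde c\circ\Phi-\tilde c=\tfrac45\epsilon m+\epsilon\omega\,o_* .$$
As $b=\frac23+o_*$ and $b\circ\Phi-b=O(\epsilon\omega)$, it follows that $y\circ\Phi-y=\frac65\epsilon^2m+\epsilon\omega\,o_*$.

The function $\Psi(x)=x/(1-e^{-x})$ is smooth and positive, with $\Psi(0)=1$ and $(\log\Psi)'(0)=\frac12$. Thus
$$\log\frac{\Psi(y\circ\Phi)}{\Psi(y)}=\tfrac35\epsilon^2m+\epsilon\omega\,o_*. \tag{19}$$

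Take the bounded positive function $\psi=b\,\Psi(y)$. Add (19) to (15), and substitute (16) and (17). Using $e^x\ge1+x$ and $\psi e^{-y}=\frac23+o_*$, we get
$$e^{-\epsilon}J\cdot(\psi\circ\Phi)\ge\psi\exp\big(-y+\tfrac32\epsilon\Lambda+\epsilon\omega\,o_*\big)\ge\psi e^{-y}+\epsilon\Lambda+\epsilon\omega\,o_* .$$
Finally, $\psi(1-e^{-y})=by=\epsilon(\tilde c-\frac13)$. Lemma 5 and (18) now give
$$\mathbb Ec(\mathbf U)\ge\mathbb E\tilde c(\mathbf U)\ge\tfrac13+\kappa-16\eta\omega-o(\omega).$$
Since $\eta$ was arbitrary, the proof is complete. ∎
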